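# How Much Can Reflection Mask? Sharp Sampling Floors for a Wrong Conormal Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a wrong boundary value of the score affects the samples of a reflected diffusion model. Wang and Kanamori (2026) proved that a wrong conormal trace forces a positive score error, and observed that reflection often hides it. We determine the size of this effect for the continuous-time reflected sampler, with exact initialization and smooth positive marginals.

Suppose the score error is $L$-Lipschitz and its trace is fixed and nonzero at the stopping time. The smallest attainable errors then have order $L^{-1}$ in score risk, $L^{-2}$ in total variation, and $L^{-3}$ in KL divergence and 1-Wasserstein distance. This holds on smooth domains with any smooth diffusion tensor and trace, and on boxes with a constant diagonal tensor and face-wise constant traces. On such boxes the floor for Gaussian-kernel MMD is $\exp(-\Theta(\sqrt L\log L))$.

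We then analyze population score matching with a Jacobian penalty of weight $\lambda\to0$ on smooth domains. Pinning the conormal trace to *any* smooth value gives total variation error $O(\lambda)$, an order that the correct value does not improve in general. Pinning any other direction costs order $\sqrt\lambda$ for generic pinned values. A class with zero trace residual can therefore sample worse, by an unbounded factor, than a class with a large residual.

## 1 Introduction

A reflected diffusion model generates constrained data by keeping its noising and sampling processes inside a domain (Lou and Ermon 2023; Fishman et al. 2023). The no-flux condition prescribes one component of the score at the boundary, the conormal trace $n^\top As$. Wang and Kanamori (2026), cited below as WK, build this value into the architecture. Their Proposition S3 shows that a Lipschitz class pinned to another value has a score-risk floor.

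The consequences for samples are less clear. In WK's experiments with full reflection, several wrong classes generate about as well as the correct one. They call this *reflection masking* and restrict their claim to score estimation. Two questions remain. Can the score floor be strengthened to a floor for the generated law? And how much sample accuracy does the correct trace gain after training?

We answer both at the level of rates. A wrong trace always leaves a defect in the samples, but the unavoidable defect is far smaller than the score error suggests. Moreover, the minimizer of WK's stabilized objective masks a wrong conormal value by itself. What determines the order of its sampling error is which components are left free.

**Contributions.** Theorem 1 gives sample-level lower bounds for every Lipschitz field with a fixed wrong trace, and one field that attains all of them. It covers smooth domains, and boxes with constant diagonal diffusion and face-wise constant traces. Theorem 2 concerns population minimizers of Jacobian-penalized score matching on smooth domains. It shows that the conormal direction is the only one whose pinned value is always invisible to the sampler at first order. Corollary 2 is an example in which WK's conormal-trace residual (CTR) ranks two classes opposite to their sample accuracy.

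**Related work.** The closest result is WK's Proposition S3, which concerns score risk only. Guarantees for reflected samplers pass from score risk to sampling error through Girsanov's theorem (Holk, Strauch, and Trottner 2024). For a wrong trace, that route gives total variation bounds of order $L^{-1/2}$ and $\lambda^{1/4}$, where we obtain $L^{-2}$ and $\lambda$.

On $\mathbb R^d$, Khelifa, Turner, and Venkataramanan (2026) sharpen the Girsanov bound by discarding solenoidal errors, whose invisibility was noted by Horvat and Pfister (2024). They also show that score risk alone implies no sampling lower bound. Their refinement does not explain our rates, since our extremal error on smooth domains is a pure gradient. Cont (2026) recommends conormal and Jacobian penalties for the probability-flow ODE, a sampler that we do not treat.

Our proofs use several established ideas:

- comparison through the backward equation (Mimikos-Stamatopoulos, Zhang, and Katsoulakis 2024; Giapitzakis et al. 2026);
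- approximation by caloric polynomials, as in the Campanato–Caffarelli approach to Schauder theory (Wang 1992);
- boundary-layer expansions (Vishik and Lyusternik 1957).

## 2 Preliminaries and Problem Statement

### 2.1 The reflected sampler

Time $t\in[0,T]$ runs in the sampling direction. Thus $\rho_0$ is the noisiest forward marginal, and the target $\rho_T$ is the marginal at the early-stopping time. Let $n$ be the outward unit normal of $G$ and $A(x)$ the diffusion tensor. Let $b_t$ be the effective forward drift, which is the Itô drift minus $\nabla\cdot A$.

With $s^\star=\nabla\log\rho$ and $V=As^\star-b$, the time-reversed Fokker–Planck equation is
$$\partial_t\rho+\nabla\cdot(\rho V)=0,\qquad n^\top V=0\ \text{ on }\partial G. \tag{1}$$
The boundary condition is the trace law $n^\top As^\star=\beta_A:=n^\top b$.

A field $s=s^\star+e$ defines a diffusion $Y$, reflected along $An$, with generator
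$$\mathcal L_t=\mathcal A+u_t\cdot\nabla,\qquad \mathcal A=\nabla\cdot A\nabla,\qquad u=2As-b .$$
We start $Y$ from $\rho_0$ and denote its density by $p_t$. If $e=0$, then $p_t=\rho_t$. The score risk is
$$\mathcal D_A(s)=\int_0^T\!\!\int_G\rho_t\,e^\top Ae\,dx\,dt .$$

### 2.2 Standing assumptions

**Assumption 1.** The functions $\rho$ and $b$ are $C^\infty$ on $[0,T]\times\bar G$, $\rho>0$ there, and one of the following holds.

- **(Smooth)** $G$ is bounded and connected with $C^\infty$ boundary, and $A$ is smooth, symmetric and positive definite on $\bar G$.
- **(Box)** $G=[-1,1]^d$, $A=\operatorname{diag}(a_1,\dots,a_d)$ is constant and positive definite, and $n^\top b_t$ is constant on each face for each $t$.

The box case includes the reflected Ornstein–Uhlenbeck process with any data law and a positive early-stopping time. Constants $c,C$ may depend on all fixed problem data, but not on $L$, the penalty weight, or the particular field $s$.

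### 2.3 Problem statement

Fix a trace residual $\Delta$. In case (Smooth), it is a smooth function on $[0,T]\times\partial G$ with $\Delta_T\not\equiv0$. In case (Box), it is a constant $\Delta_F$ on each face $F$, and these constants are not all zero. Define
$$\mathcal H_L=\{s\text{ measurable}:\ e_t\text{ is }L\text{-Lipschitz on }\bar G\text{ and }n^\top Ae_t=\Delta_t\text{ on }\partial G,\text{ for all }t\}.$$
This is the type of class in WK's floor, with the Lipschitz bound imposed on all of $G$. The tangential components are free, and no regularity in time is required.

We ask how close $p_T$ can be to $\rho_T$. We abbreviate $\mathrm{TV}=\mathrm{TV}(p_T,\rho_T)$, $\mathrm{KL}=\mathrm{KL}(p_T\|\rho_T)$ and $W_1=W_1(p_T,\rho_T)$. The maximum mean discrepancy (MMD) uses the kernel $\exp(-\gamma|x-y|^2)$ with fixed $\gamma>0$.

## 3 Sample-Level Floors

### 3.1 Matching lower and upper bounds

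**Theorem 1 (Sharp masking rates).** Under Assumption 1, for all sufficiently large $L$, every $s\in\mathcal H_L$ satisfies
$$\boxed{\ \mathcal D_A(s)\ge\frac cL,\qquad \mathrm{TV}\ge\frac c{L^2},\qquad \mathrm{KL}\ge\frac c{L^3},\qquad W_1\ge\frac c{L^3}.\ }$$
In case (Box), it also satisfies
$$\boxed{\ \mathrm{MMD}\ge\exp(-C\sqrt L\log L).\ }$$
Conversely, a single field in $\mathcal H_L$ satisfies all the corresponding reverse inequalities, with different constants.

(Proof in Appendices A.2–A.5.) The score-risk lower bound follows WK's argument. The other lower bounds hold for any initial law of the sampler, so they cannot be evaded by preparing a compensating error earlier.

The exponents have a simple reading. A wrong trace gives $\log(p_T/\rho_T)$ a nonzero slope at the wall. A Lipschitz field can remove this slope over a distance $1/L$, which leaves a density error of height $1/L$ in a layer of width $1/L$. For MMD, polynomials of degree $k$ resolve distances $k^{-2}$ near the end of an interval. The error can therefore be hidden from all moments up to degree of order $\sqrt L$, and no further.

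### 3.2 Dependence on dimension

**Corollary 1 (Product targets).** In case (Box), let the forward process consist of $d$ independent copies of a fixed one-dimensional process. Let $\Delta_F$ be the same nonzero constant on all faces. For $L\ge L_0$, with $L_0$ and all constants independent of $d$,
$$\inf_{\mathcal H_L}\mathcal D_A\asymp d/L,\qquad \inf_{\mathcal H_L}\mathrm{KL}\asymp d/L^3 .$$

(Proof in Appendix A.5.) Bounded KL error thus needs $L$ of order $d^{1/3}$, whereas bounded score risk needs $L$ of order $d$.

## 4 Masking under Stabilized Score Matching

Theorem 1 optimizes over the class. We now examine the field that training selects. Throughout this section we assume case (Smooth).

### 4.1 Pinned classes

Let $N(x)\subseteq\mathbb R^d$, $x\in\partial G$, be a smooth family of subspaces with orthogonal projectors $P(x)$. Let $\delta_t(x)\in N(x)$ be smooth in $(t,x)$. We pin the components of the score in $N$, with error $\delta$:
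$$Pe=\delta\quad\text{on }\partial G .$$
The boundary treatments compared by WK correspond to the following choices.

| class | pinned subspace $N$ |
|---|---|
| flux-compatible ($\delta=0$), wrong-sign | $\operatorname{span}(An)$ |
| normal-zero, wrong-normal-only | $\operatorname{span}(n)$ |
| zero-boundary ($\delta=-s^\star$) | $\mathbb R^d$ |
| unconstrained with exact boundary term | $\{0\}$ |

Write the Jacobian penalty weight as $\lambda=\varepsilon^2$. For each $t$, let $s_t^\varepsilon$ be the unique minimizer, among pinned $H^1$ fields, of
$$\int_G\rho_t\big(e^\top Ae+\varepsilon^2\|\nabla s\|_F^2\big)\,dx. \tag{2}$$
If $An\in N$, this is WK's stabilized implicit score matching objective at the population level, up to a constant. Otherwise it is that objective with the exact boundary integral included. Let $p^\varepsilon$ be the density of the resulting sampler.

### 4.2 Only the conormal value is masked

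Let $\kappa_t(x)$ be the unique vector in $N(x)$ with $PA^{-1/2}\kappa=\delta$. For $\phi\in C(\bar G)$, let $U^\star_t(x)=\mathbb E[\phi(Y_T)\mid Y_t=x]$ under the exact score. Put
$$\mathcal Q(\rho)=\sum_{i,j}\partial_i\partial_j(\rho\,\partial_i\partial_j\log\rho).$$

**Theorem 2 (Pinning dichotomy).** Fix $N$ and $\delta$ in case (Smooth). The following hold as $\varepsilon\to0$.

**(a)** The score risk is
$$\mathcal D_A(s^\varepsilon)=\frac\varepsilon2\int_0^T\!\!\int_{\partial G}\rho\,\kappa^\top A^{-1/2}\kappa\,dS\,dt+o(\varepsilon).$$
It is $O(\varepsilon^3)$ if $\delta=0$.

**(b)** We have $\mathrm{TV}(p^\varepsilon_T,\rho_T)=O(\varepsilon)$. For every $\phi\in C(\bar G)$,
$$\boxed{\ \int_G\phi\,(p^\varepsilon_T-\rho_T)=2\varepsilon\int_0^T\!\!\int_{\partial G}\rho\,\kappa\cdot\nabla U^\star\,dS\,dt+o(\varepsilon).\ }$$

**(c)** If $N\subseteq\operatorname{span}(An)$ at every boundary point, then for every $\delta$,
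$$\boxed{\ \sup_{t\le T}\mathrm{TV}(p_t^\varepsilon,\rho_t)=O(\varepsilon^2).\ }$$
If the inclusion fails at some point, then $\mathrm{TV}(p_T^\varepsilon,\rho_T)\asymp\varepsilon$ for all $\delta$ outside a proper linear subspace.

**(d)** If $\mathcal Q(\rho_t)\not\equiv0$ for some $t$, then $\sup_{t\le T}\mathrm{TV}(p_t^\varepsilon,\rho_t)\ge c\varepsilon^2$. This applies to every $N$ and $\delta$, including the flux-compatible class.

(Proof in Appendix A.6.) The mechanism resembles Aubin–Nitsche duality for Galerkin methods. The sampler tests $Ae$ against gradients $\nabla U$ that satisfy $n^\top A\nabla U=0$. Such gradients are admissible variations of a conormally pinned class, whatever value is pinned. Optimality in (2) then makes the error nearly orthogonal to them. If another direction is pinned, the layer instead carries probability along the wall, much as a thin interfacial layer produces slip in a fluid (Anderson 1989).

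### 4.3 CTR can reverse the ranking

**Corollary 2 (Zero residual, worse samples).** For every $G$ and $A$ as in case (Smooth) with $d\ge2$, there is a drift with $\beta_A=0$ for which the following holds when the data law is stationary.

| class | CTR | score risk | TV at time $T$ |
|---|---|---|---|
| flux-compatible | $0$ | $O(\lambda^{3/2})$ | $\asymp\lambda$ |
| any fixed smooth wrong conormal value | $>0$ | $\asymp\lambda^{1/2}$ | $O(\lambda)$ |
| zero-boundary | $0$ | $\asymp\lambda^{1/2}$ | $\asymp\lambda^{1/2}$ |

(Proof in Appendix A.7.) Here CTR is the mean square of $n^\top As-\beta_A$ over time and the boundary. The wrong conormal value loses at most a constant factor in total variation. The zero-boundary class has the correct trace and loses an unbounded factor.

## 5 Discussion and Scope

**Theory.** Theorem 1 shows how far WK's misspecification floor transfers to samples. It survives in each metric considered, but it is squared in total variation and cubed in KL. Theorem 2 separates two features of the flux-compatible class. The correct boundary value improves the order of the score risk. Leaving all other components free is what secures the $O(\lambda)$ sampling error.

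**Interpretation.** WK's distinction between normal and conormal constraints remains important for sampling. When $An$ is not parallel to $n$, a wrong normal value generically causes a first-order bias, while a wrong conormal value does not. CTR alone cannot detect this difference.

**Limitations.** The results concern exact conormal reflection in continuous time. They do not cover intermittent repair, ODE samplers, or finite-sample and optimization errors. Theorem 2 is not proved on domains with corners, and the MMD rate is proved only in case (Box). Except in Corollary 1, the constants depend on the dimension. We report no experiments and do not claim that WK's experiments lie in the asymptotic regime.

# Supplementary Material

## A Proofs

In case (Smooth), $r$ denotes the distance to $\partial G$ and $x'$ the nearest boundary point. Both are smooth in a collar of the boundary, where $\nabla r=-n(x')$. Double integrals are over $[0,T]\times G$.

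### A.1 Backward equation and a comparison identity

We use the classical bound for the heat kernel $K$ of $\mathcal A$ with conormal boundary condition:
$$K_\tau(x,y)+\sqrt\tau\,|\nabla_xK_\tau(x,y)|\le C\tau^{-d/2}\exp(-c|x-y|^2/\tau),\qquad0<\tau\le T. \tag{3}$$
For smooth domains see Garroni and Menaldi (1992). On the box it follows from the method of images.

**Lemma A1.** Let $u$ be continuous with $|u|\le M$. For $\phi\in C(\bar G)$, put $U_t(x)=\mathbb E[\phi(Y_T)\mid Y_t=x]$.

1. For $q\in\{1,\infty\}$, $\|U_t\|_q+\sqrt{T-t}\,\|\nabla U_t\|_q\le C_M\|\phi\|_q$. Also $p_t\le C_M$.
2. If continuous drifts $u^\varepsilon$ satisfy $|u^\varepsilon|\le M$ and $\sup_t\|u^\varepsilon_t-u_t\|_1\to0$, then $\int_0^T\|\nabla U_t^\varepsilon-\nabla U_t\|_\infty\,dt\to0$.

*Proof.* The backward equation has the mild form
$$U_t=K_{T-t}\phi+\int_t^TK_{\sigma-t}(u_\sigma\cdot\nabla U_\sigma)\,d\sigma .$$
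By (3), $\|\nabla K_\tau f\|_q\le C\tau^{-1/2}\|f\|_q$. Iteration, or the singular Gronwall inequality, gives the bounds on $U$, uniformly over shorter horizons. The case $q=1$ and $\int\phi p_T=\int U_0\rho_0$ give the density bound.

For part 2, subtract the two mild equations. By (3), the gradient of the forcing term is at most
$$C\int_t^T(\sigma-t)^{-1/2}(T-\sigma)^{-1/2}\min\{1,(\sigma-t)^{-d/2}\|u_\sigma^\varepsilon-u_\sigma\|_1\}\,d\sigma .$$
This tends to zero in $L^1(dt)$ by dominated convergence. Apply the same Gronwall inequality. ∎

**Lemma A2.** In the setting of Lemma A1, let $\psi$ be smooth. Put $\tilde\rho=\rho\exp\psi$ and $\mathcal R=\tilde\rho\,(\partial_t\psi+V\cdot\nabla\psi)$. Then
$$\int\phi(p_T-\tilde\rho_T)=\int U_0(\rho_0-\tilde\rho_0)-\iint U\mathcal R+\iint\tilde\rho\,(2e-\nabla\psi)^\top A\nabla U. \tag{4}$$

*Proof.* The backward equation gives
$$\frac d{dt}\int U\tilde\rho=\int U\partial_t\tilde\rho+\int(A\nabla\tilde\rho-\tilde\rho u)\cdot\nabla U .$$
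Here $A\nabla\tilde\rho-\tilde\rho u=-\tilde\rho V-\tilde\rho A(2e-\nabla\psi)$. Integrate the $V$ term by parts. By (1), there is no boundary term and $\partial_t\tilde\rho+\nabla\cdot(\tilde\rho V)=\mathcal R$. Now integrate in time and use $\int\phi p_T=\int U_0\rho_0$. ∎

### A.2 Two one-dimensional lemmas

Let $\Gamma_\tau$ be the heat kernel on $\mathbb R$. Primes denote spatial derivatives. A solution of $\partial_\tau v=v''-j'$ means a function given by Duhamel's formula. Pointwise bounds hold almost everywhere in space at each time. The monomial $y^a\tau^{a'}$ has parabolic degree $a+2a'$.

**Lemma A3 (Caloric approximation).** Let $R\ge1$, let $\nu\ge1$ be an integer, and put $D=1+|y|+\sqrt{|\tau|}$. Suppose $\partial_\tau v=v''-j'$ on $[-R^2,0]\times\mathbb R$, with
$$|j|\le BD^\nu,\qquad |v|\le BD^{\nu+1}\ \text{ at }\tau=-R^2.$$
Then there is a polynomial solution $\Pi$ of the heat equation, of parabolic degree at most $\nu+1$, with
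$$|v-\Pi|\le C_\nu BD^{\nu+2}.$$
If $v$ is even in $y$, so is $\Pi$.

*Proof.* Put $R_i=2^{-i}R$ for $0\le i\le I$, where $1\le R_I<2$. Let $H^i$ solve the heat equation from time $-R_i^2$ with data $v_{-R_i^2}$. Duhamel's formula gives
$$|v-H^i|\le CB(R_i+|y|)^{\nu+1},\qquad -R_i^2\le\tau\le0. \tag{5}$$
Set $g^0=H^0$. For $i\ge1$, set $g^i=H^i-H^{i-1}$ when $\tau\ge-R_i^2$, and $g^i=0$ earlier.

From time $-R_i^2$ on, $g^i$ solves the heat equation and is bounded by $CB(R_i+|y|)^{\nu+1}$. On $\{|y|+\sqrt{|\tau|}\le R_i/2\}$, its derivatives of parabolic order $a$ are therefore at most $C_aBR_i^{\nu+1-a}$.

Let $\Pi^i$ be the Taylor polynomial of $g^i$ at $(0,0)$ of parabolic degree $\nu+1$. It solves the heat equation, and
$$|g^i-\Pi^i|\le CBR_i^{-1}D^{\nu+2}.$$
For $D\le R_i/2$ this is Taylor's theorem. For $D>R_i/2$, both terms are at most $CBD^{\nu+1}$, which again gives the bound.

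At time $\tau$, the sum $\sum_ig^i$ equals $H^i$ for the last $i$ with $R_i^2\ge|\tau|$. That index has $R_i\le2D$, so (5) gives $|v-\sum_i g^i|\le CBD^{\nu+1}$. Take $\Pi=\sum_i\Pi^i$ and use $\sum_iR_i^{-1}\le2$. Every step preserves evenness. ∎

For an integer $k\ge1$, put $\ell=k^{-2}$ and define the Fejér polynomial of degree $k-1$ by
$$S(\cos\theta)=\Big(\frac{\sin(k\theta/2)}{k\sin(\theta/2)}\Big)^2 .$$
Then $S(1)=1$, and $0\le S(1-\ell y)\le\min(1,2/y)$ for $0\le y\le2/\ell$. We use Markov's inequality $\|f'\|_\infty\le(\deg f)^2\|f\|_\infty$ for polynomials on $[-1,1]$. Applied to $S-\frac12$, it gives $S(1-\ell y)\ge\frac12$ for $0\le y\le1$. Put
$$w(y)=S(1-\ell y)^{13}.$$

**Lemma A4 (Six moments determine the slope at the wall).** Let $L\ge1$ and $\eta=L\ell\le1$, and put $D=1+(|z|+\sqrt{T-t})/\ell$. Suppose $\partial_tm=m''-j'$ on $[T/2,T]\times\mathbb R$, with $m$ even, $j$ odd and $|m|\le ML$. Let $\|\bar m\|_{C^2[0,2]}\le M$, and suppose
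$$\Big|\int_0^2(m_T-\bar m)(z)\,(z/\ell)^i\,w(z/\ell)\,dz\Big|\le\eta\ell^2,\qquad i=0,\dots,5. \tag{6}$$
Then the following hold, with $C$ depending only on $M$ and $T$.

1. If $|j|\le MLD$, then $|m-\bar m(0)|\le C\eta D^3$.
2. If $|j-j_0|\le M\eta D^4$ for $z>0$, where $j_0$ is a constant with $|j_0|\le M$, then $|j_0-\bar m'(0)|\le C\eta$.

*Proof.* Rescale by $z=\ell y$ and $t=T+\ell^2\tau$. The flux becomes $\ell j$, and $R^2=T/(2\ell^2)$. The moments in (6), taken with respect to $dy$, are at most $\eta\ell$.

The Gram matrix of $1,y,\dots,y^5$ in $L^2(w\,dy)$ is bounded below uniformly in $k$, and $\int(1+y)^{11}w\,dy\le C$. Hence, for a polynomial $\pi$ of degree at most five,
$$|(m_T-\bar m)(\ell y)-\pi(y)|\le B(1+y)^6\ \text{ on }[0,2/\ell]\quad\Longrightarrow\quad\text{all coefficients of }\pi\text{ are }O(B+\eta\ell). \tag{7}$$

*Part 1.* Apply Lemma A3 to $m$ with $\nu=1$ and $B=C\eta$. The initial bound holds because $\eta R^2\ge TL/2$. We obtain $|m-\Pi|\le C\eta D^3$.

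Since $\bar m(\ell y)=\bar m(0)+O(\ell y)$ and $\ell\le\eta$, (7) shows that $\Pi(0,\cdot)-\bar m(0)$ has coefficients $O(\eta)$. A polynomial solution of the heat equation is determined linearly by its values at $\tau=0$. Thus $|\Pi-\bar m(0)|\le C\eta D^2$, which proves part 1.

*Part 2.* The function $v=m-j_0|z|$ solves the same equation with flux $j-j_0\operatorname{sgn}z$. Apply Lemma A3 with $\nu=4$ and $B=C\eta\ell$. The initial bound holds because $\eta\ell D^5\ge TLD/2$ at $\tau=-R^2$. We obtain an even $\Pi$ with $|v-\Pi|\le C\eta\ell D^6$.

Since $\bar m(\ell y)=\bar m(0)+\ell\bar m'(0)y+O(\ell^2y^2)$, (7) shows that
$$\Pi(0,y)-\bar m(0)+\ell\,(j_0-\bar m'(0))\,y$$
has coefficients $O(\eta\ell)$. As $\Pi$ is even, the coefficient of $y$ is $\ell(j_0-\bar m'(0))$. ∎

### A.3 Proof of Theorem 1: lower bounds

On some boundary patch and time interval, $|\Delta|\ge c$. Hence $|e|\ge c$ within distance $c/L$ of that patch, and $\mathcal D_A(s)\ge c/L$. The other bounds all come from one test function. Let $\ell=k^{-2}$ and $\eta=L\ell\le1$, with $k$ chosen in Step 4.

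**Step 1: reduction to one dimension.** The vectors $An$ span $\mathbb R^d$ as the boundary point varies. In case (Smooth), this holds because every unit vector $v$ is an outward normal somewhere, and $v^\top Av>0$. The trace condition and the Lipschitz bound therefore give $|u|\le CL$.

In case (Smooth), let $z$ be the distance to $\partial G$ in the Riemannian metric $A^{-1}$. It is smooth on a collar $\{z<z_0\}$ with $z_0\le2$, where $\nabla z^\top A\nabla z=1$. A *weight* is a smooth function $\chi$ supported in this collar with $n^\top A\nabla\chi=0$ on $\partial G$. Every smooth boundary function extends to a weight.

In case (Box), choose a face $x_i=\pm1$ with $\Delta_F\ne0$. Put $z=1\mp x_i$ and rescale time so that $a_i=1$. The weights are the constants. In both cases we call $\{z=0\}$ the wall.

For a bounded function $f$, let $[f]_t$ be the density of the image of $fp_t\,dx$ under $z$. It exists because $Y_t$ has a density, by Girsanov's theorem. Fix a weight $\chi$ and put
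$$m=[\chi],\qquad \Xi_t=\chi\,\mathcal L_tz+2\nabla\chi^\top A\nabla z .$$
If $g'(0)=0$, and also $g'(2)=0$ on the box, then $\chi g(z)$ satisfies the conormal boundary condition. Moreover,
$$\mathcal L_t(\chi g(z))=\chi g''+\Xi_tg'+g\,\mathcal L_t\chi .$$
Itô's formula therefore gives
$$\partial_tm=m''-[\Xi]'+[\mathcal L\chi]=m''-j',\qquad j=[\Xi]-\int_0^z[\mathcal L\chi]. \tag{8}$$
This holds on $\mathbb R$ after extending $m$ and $[\mathcal L\chi]$ evenly and $[\Xi]$ oddly. On the box the extensions are also 4-periodic, and norms are taken over one period. Testing with the backward heat kernel gives Duhamel's formula.

**Step 2: a crude density bound.** Let $\chi_1\ge0$ be a weight equal to one on the support of $\chi$. Both $|[\Xi]|$ and $|[\mathcal L\chi]|$ are at most $CL[\chi_1]$. Apply Duhamel's formula over a time $L^{-2}$, using Young's inequality and $\|\Gamma_\tau\|_2+\|\Gamma'_\tau\|_2\le C\tau^{-3/4}$. For $(q_0,q)=(1,2)$ and $(2,\infty)$, this gives
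$$\|[\chi]_t\|_q\le CL^{1-1/q}+CL\int_0^{L^{-2}}\tau^{-3/4}\,\|[\chi_1]_{t-\tau}\|_{q_0}\,d\tau .$$
The first choice gives an $L^2$ bound $C\sqrt L$ for every weight. The second then gives, for every weight,
$$|[\chi]_t|\le CL,\qquad t\ge T/2. \tag{9}$$

**Step 3: the flux near the wall.** On the wall, $n^\top u=\beta_A+2\Delta$, so
$$\Xi_t=\chi\big(\mathcal Az-|\nabla z|(\beta_A+2\Delta)\big).$$
This boundary function is smooth and does not depend on $s$. Let $\omega$ be a weight equal to $\Xi_T$ on the wall, and take $\chi_1=1$ on the support of $\omega$ as well.

Since $\Xi_t$ is $CL$-Lipschitz, $|\Xi_t-\omega|\le C(Lz+T-t)\le C\eta D$, with $D$ as in Lemma A4. Hence, for $z>0$,
$$|j-[\omega]|(t,z)\le C\eta D\sup_{0\le z'\le z}[\chi_1]_t(z'). \tag{10}$$
On the box we use (10) only for $z\le2$. For $z>2$ we have $|j|\le CL^2$ and $D\ge2/\ell$, so the flux bounds required by Lemma A4 hold there automatically. By (9) and (10), $|j|\le CLD$ for every weight.

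**Step 4: a separating test function.** Fix $\chi$ with
$$I_0:=\int_{\rm wall}\chi\rho_T\Delta_T\,dS\ne0 .$$
For a weight $f$, let $\bar m_f$ be the density of the image of $f\rho_T\,dx$ under $z$. Suppose that (6) holds for the pair $([f],\bar m_f)$ for each $f\in\{\chi,\omega,\chi_1\}$.

Apply part 1 of Lemma A4 to $\omega$ and $\chi_1$, and insert the results in (10). This gives $|j-\bar m_\omega(0)|\le C\eta D^4$ for the flux of $[\chi]$. Part 2 then gives
$$|\bar m_\omega(0)-\bar m_\chi'(0)|\le C\eta .$$
On the other hand, the coarea formula and $\nabla z^\top A\nabla z=1$ give
$$\bar m_\chi'(0)=\int_{\rm wall}\frac{\nabla\cdot(\chi\rho_TA\nabla z)}{|\nabla z|}\,dS=\int_{\rm wall}\chi\rho_T\Big(\frac{\mathcal Az}{|\nabla z|}-\beta_A\Big)dS=\bar m_\omega(0)+2I_0 .$$
Thus $2|I_0|\le C\eta$.

Choose $k=\lceil\sqrt{L/\eta_0}\rceil$ with a fixed $\eta_0$ small enough to contradict this. Then $\eta\in[\eta_0/4,\eta_0]$, and one instance of (6) fails. The corresponding function $\varphi=f\cdot(z/\ell)^iw(z/\ell)$ satisfies
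$$\Big|\int\varphi(p_T-\rho_T)\Big|\ge c\ell^2,\qquad|\varphi|\le C,\qquad\operatorname{Lip}\varphi\le C/\ell,\qquad\int\varphi^2\rho_T\le C\ell. \tag{11}$$
The Lipschitz bound is Markov's inequality, because $(z/\ell)^iw(z/\ell)$ is a bounded polynomial on $[0,2]$ of degree at most $13k$.

**Step 5: the metrics.** Since $\ell\asymp1/L$, (11) gives the TV and $W_1$ bounds. For $|\vartheta\varphi|\le1$, the Donsker–Varadhan inequality gives
$$\mathrm{KL}\ge\vartheta\int\varphi p_T-\log\int\rho_T\exp(\vartheta\varphi)\ge\vartheta\int\varphi(p_T-\rho_T)-\vartheta^2\int\varphi^2\rho_T .$$
Taking $\vartheta=\pm c'\ell$ with $c'$ small yields $\mathrm{KL}\ge c\ell^3$.

On the box, $\varphi$ is a bounded polynomial in one coordinate, of degree at most $13k$. Its coefficients are at most $C^k$, as its Chebyshev expansion shows. Put
$$g=\varphi\,\exp(-\gamma|x|^2)\sum_{j\le k}\frac{(\gamma|x|^2)^j}{j!}=\exp(-\gamma|x|^2)\sum_{|\alpha|\le15k}c_\alpha x^\alpha .$$
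Then $\|g-\varphi\|_\infty\le C^k/k!$ and $\sum_\alpha|c_\alpha|\le C^k$. Expanding the factor $\exp(2\gamma x\cdot y)$ of the kernel shows that the squared RKHS norm of $g$ is at most
$$\sum_\alpha c_\alpha^2\,\alpha!\,(2\gamma)^{-|\alpha|}\le\exp(Ck\log k).$$
With (11), this gives $\mathrm{MMD}\ge\exp(-Ck\log k)$, where $k\asymp\sqrt L$. ∎

### A.4 Proof of Theorem 1: construction on smooth domains

Choose a smooth $f$ on $[0,\infty)$ that vanishes on $[1,\infty)$, with $f(0)=0$, $f'(0)=1$ and $\int f=0$. For small $\ell$, put
$$\psi=-2\ell\,f(r/\ell)\,\frac{\Delta_t(x')}{(n^\top An)(x')},\qquad e=\tfrac12\nabla\psi .$$
Then $n^\top Ae=\Delta$ on $\partial G$, $|e|\le C$, $\operatorname{Lip}e\le C/\ell$ and $\mathcal D_A\le C\ell$. So the field lies in $\mathcal H_L$ for a suitable $\ell\asymp1/L$.

Use the notation of Lemma A2 and put $y=r/\ell$. Both $\tilde\rho-\rho$ and $\mathcal R$ are supported in $\{r\le\ell\}$. Since $V\cdot\nabla r$ vanishes on the boundary, each has the form
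$$\ell\,\big[c_1(t,x')f(y)+c_2(t,x')\,yf'(y)\big]+O(\ell^2).$$
The bracket has integral zero in $y$, and the volume element is $(1+O(\ell))\,\ell\,dy\,dS$. Hence, for every Lipschitz $g$,
$$\Big|\int g(\tilde\rho_t-\rho_t)\Big|+\Big|\int g\mathcal R_t\Big|\le C\ell^3(\|g\|_\infty+\operatorname{Lip}g). \tag{12}$$

The last term of (4) vanishes. Lemma A1 and (12) therefore give $\|p_T-\tilde\rho_T\|_1\le C\ell^3$. With $\|\tilde\rho_T-\rho_T\|_1\le C\ell^2$ and (12), this gives $\mathrm{TV}\le C\ell^2$ and $W_1\le C\ell^3$. Since $p_T$ is bounded,
$$\mathrm{KL}\le\int\frac{(p_T-\rho_T)^2}{\rho_T}\le C\|\tilde\rho_T-\rho_T\|_2^2+C\|p_T-\tilde\rho_T\|_1\le C\ell^3 .\qquad∎$$

### A.5 Proof of Theorem 1: construction on the box

**Step 1: a profile with vanishing moments.** Let $\ell=k^{-2}$. Let $\mathsf P_{5k}$ be the Legendre polynomial of degree $5k$, so $\mathsf P_{5k}(1)=1$ and $|\mathsf P_{5k}|\le1$ on $[-1,1]$. Define
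$$f(x)=\tfrac14(x-1)(1+x)^2\,S(x)^4\,\mathsf P_{5k}(x).$$
Then $f(\pm1)=f'(-1)=0$ and $f'(1)=1$. The cofactor of $\mathsf P_{5k}$ has degree $4k-1$, so $f$ is orthogonal to all polynomials of degree at most $k$.

From $|f(1-z)|\le z\min(1,2\ell/z)^4$ we get
$$\|f\|_\infty\le C\ell,\qquad\|f\|_1\le C\ell^2,\qquad\int(1-x)|f|\,dx\le C\ell^3. \tag{13}$$
Markov's inequality gives $|f'|\le C$ and $|f''|\le C/\ell$. Hence $\|f'\|_2^2=-\int ff''\le C\ell$.

**Step 2: a density path with the wrong trace.** Define commuting operators
$$(E_iq)(x)=\sum_\pm\frac{2\Delta_{i,\pm}}{a_i}\,f(\pm x_i)\,q(x)\big|_{x_i=\pm1},\qquad Q_i=\prod_{j\ne i}(I+E_j).$$
With $J=\rho V$, put
$$\tilde p=\prod_i(I+E_i)\rho,\qquad\tilde J_i=Q_i\Big(J_i+\int_{-1}^{x_i}E_i\partial_iJ_i\,dx_i\Big).$$
Then $\partial_i\tilde J_i=\prod_j(I+E_j)\partial_iJ_i$, so $\partial_t\tilde p+\nabla\cdot\tilde J=0$. Since $\int f=0$, we have $n^\top\tilde J=0$ and $\int\tilde p=1$. Also $|\tilde p-\rho|+|\tilde J-J|\le C\ell$, so $\tilde p\ge c$ for large $k$.

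On a face $F=\{x_i=\pm1\}$ we have $\tilde p=Q_i\rho$. Because $\beta_A$ is constant on $F$,
$$a_i\partial_n\tilde p=Q_i(a_i\partial_n\rho)+2\Delta_FQ_i\rho=(\beta_A+2\Delta_F)\,\tilde p .$$
Put $\tilde u=(\tilde J+A\nabla\tilde p)/\tilde p$. Then $\tilde p$ solves the no-flux Fokker–Planck equation with drift $\tilde u$, and $n^\top\tilde u=\beta_A+2\Delta$. The exact drift is $u^\star=(J+A\nabla\rho)/\rho$, so Step 1 gives
$$|\tilde u|\le C,\qquad\operatorname{Lip}\tilde u_t\le C/\ell,\qquad\|\tilde u_t-u_t^\star\|_2^2\le C\ell .$$

**Step 3: correcting the initial law.** Let $h$ solve the Neumann problem
$$\partial_th=\mathcal Ah+\tilde p^{-1}(A\nabla\tilde p-\tilde J)\cdot\nabla h,\qquad h_0=\rho_0/\tilde p_0 .$$
Then $\tilde ph$ also solves the Fokker–Planck equation with drift $\tilde u$. Lemma A1, with time reversed, gives $\|h_t-1\|_\infty+\sqrt t\,\|\nabla h_t\|_\infty\le C\ell$.

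Take a smooth $\zeta(t)\in[0,1]$ equal to one on $[0,T/3]$ and to zero on $[2T/3,T]$. Put
$$p=\tilde p\,(1+\zeta(h-1)),\qquad g=\zeta'\tilde p\,(h-1).$$
Then $\partial_tp=\nabla\cdot(A\nabla p-p\tilde u)+g$, where $\int g_t=0$ and $\|g_t\|_{C^1}\le C\ell$.

Let $g^{(i)}$ be the average of $g$ over $x_1,\dots,x_i$, so $g^{(0)}=g$ and $g^{(d)}=0$. The field
$$Z_i=\int_{-1}^{x_i}(g^{(i-1)}-g^{(i)})\,dx_i$$
satisfies $\nabla\cdot Z=g$, $n^\top Z=0$ and $\|Z_t/p_t\|_{C^1}\le C\ell$.

Thus $p$ solves the no-flux equation with drift $u=\tilde u-Z/p$, and $p_0=\rho_0$, $p_T=\tilde p_T$. By uniqueness it is the density of the sampler with error $e=\frac12A^{-1}(u-u^\star)$. This field lies in $\mathcal H_L$ for $k=\lfloor c\sqrt L\rfloor$, and $\mathcal D_A\le C\ell$.

**Step 4: the metrics.** We have
$$p_T-\rho_T=\sum_iE_i\prod_{j<i}(I+E_j)\rho_T .$$
This is a sum of $2d$ terms, each equal to $f(\pm x_i)$ times a bounded function of the other coordinates. By (13) and $\int f=0$, we get $\mathrm{TV}\le C\ell^2$, $W_1\le C\ell^3$ and $\mathrm{KL}\le C\|f\|_2^2\le C\ell^3$.

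The difference also annihilates all polynomials of degree at most $k$. Truncate the series of $\exp(-\gamma|x-y|^2)$ after the power $\lfloor k/2\rfloor$ of $|x-y|^2$. This gives
$$\mathrm{MMD}^2\le C^k/\lfloor k/2\rfloor!\le\exp(-ck\log k).\qquad∎$$

**Proof of Corollary 1.** For the upper bounds, apply the one-dimensional construction in each coordinate. The Lipschitz constant is unchanged, and both risks add.

For the lower bounds, the box argument of Appendix A.3 for coordinate $i$ uses only $u_i$ and the $i$th marginals. Its constants depend only on the one-dimensional problem. Each coordinate therefore contributes at least $c/L$ to $\mathcal D_A$ and has marginal KL at least $c/L^3$. The KL divergence to a product law is at least the sum of the marginal divergences. ∎

### A.6 Proof of Theorem 2

Let $\Lambda=\rho^{-1}\nabla\cdot(\rho\nabla)$ act componentwise. The Euler–Lagrange system of (2) is
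$$(A-\varepsilon^2\Lambda)e=\varepsilon^2\Lambda s^\star\ \text{ in }G,\qquad Pe=\delta,\quad(I-P)\,\partial_r(s^\star+e)=0\ \text{ on }\partial G. \tag{14}$$
In a local frame adapted to $N$, this is a coercive system with Dirichlet conditions on some components and natural conditions on the others. By elliptic regularity its solution $e^\varepsilon$ is smooth for each fixed $\varepsilon$, so the sampler is well defined. We need no uniformity in this regularity.

**Step 1: an approximate solution.** Put $y=r/\varepsilon$. Write $E=\exp(-cr/\varepsilon)$, where $c>0$ may decrease from line to line, so $\|E\|_1=O(\varepsilon)$. In the collar,
$$A=A_0(x')+rA_1(x')+O(r^2),\qquad\Lambda=\partial_r^2+(\mu(t,x')+O(r))\,\partial_r+\Lambda_{\rm tan},$$
where $\Lambda_{\rm tan}$ differentiates only in $x'$. Define
$$B_0=\exp(-yA_0^{1/2})\,A_0^{-1/2}\kappa .$$
With primes denoting $\partial_y$, we have $B_0''=A_0B_0$, $PB_0(0)=\delta$ and $B_0'(0)=-\kappa\in N$. Moreover,
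$$\int_0^\infty A_0B_0\,dy=\kappa. \tag{15}$$

Let $B_1$ be the exponentially decaying solution of
$$A_0B_1-B_1''=\mu B_0'-yA_1B_0,\qquad PB_1(0)=0,\qquad(I-P)(B_1'(0)+\partial_rs^\star)=0 .$$
To construct it, convolve the right side over $y>0$ with $\frac12A_0^{-1/2}\exp(-|y|A_0^{1/2})$ and add $\exp(-yA_0^{1/2})v$. The boundary conditions determine $v$, because the map $v\mapsto Pv+(I-P)A_0^{1/2}v$ is invertible. Indeed, a vector in its kernel satisfies $v^\top A_0^{1/2}v=0$. Both profiles are smooth in $(t,x',y)$, and all their derivatives decay exponentially in $y$.

Let $\zeta(r)$ be a smooth cutoff, equal to one near zero and supported in the collar. Put
$$\hat e=\zeta(r)(B_0+\varepsilon B_1)+\varepsilon^2\big(1-\zeta(r/\sqrt\varepsilon)\big)A^{-1}\Lambda s^\star. \tag{16}$$
This field is uniformly bounded and satisfies both boundary conditions in (14) exactly. Its interior residual is
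$$(A-\varepsilon^2\Lambda)\hat e-\varepsilon^2\Lambda s^\star=-\varepsilon^2\zeta(r/\sqrt\varepsilon)\Lambda s^\star+O(\varepsilon^2E+\varepsilon^3),$$
which has $L^2$ norm $O(\varepsilon^{9/4})$. Test the equation for $e^\varepsilon-\hat e$ against $\rho(e^\varepsilon-\hat e)$. The boundary term vanishes, and we obtain
$$\sup_t\|e_t^\varepsilon-\hat e_t\|_2\le C\varepsilon^{9/4}. \tag{17}$$
Part (a) follows from (16), (17) and $\int_0^\infty B_0^\top A_0B_0\,dy=\frac12\kappa^\top A_0^{-1/2}\kappa$.

**Step 2: replacing the minimizer.** Let $\hat p$ be the density of the sampler with error $\hat e$. It is uniformly bounded by Lemma A1. By Girsanov's theorem, the KL divergence of its path law from that of the trained sampler is
$$\iint\hat p\,(e^\varepsilon-\hat e)^\top A(e^\varepsilon-\hat e)\le C\varepsilon^{9/2}.$$
Pinsker's inequality gives $\sup_t\mathrm{TV}(\hat p_t,p_t^\varepsilon)=o(\varepsilon^2)$. It therefore suffices to prove (b)–(d) for $\hat p$. Let $\hat U$ denote its backward solution.

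**Step 3: proof of (b).** Identity (4) with $\psi=0$ reads
$$\int\phi(\hat p_T-\rho_T)=2\iint\rho\,\hat e^\top A\nabla\hat U. \tag{18}$$
Since $\|\hat e_t\|_1=O(\varepsilon)$, Lemma A1 gives the $O(\varepsilon)$ bound. Its second part lets us replace $\hat U$ by $U^\star$ at cost $o(\varepsilon)$. By (15), the measures $\varepsilon^{-1}\rho A\hat e\,dx$ converge weakly to $\rho\kappa\,dS$, with uniformly bounded mass. Dominated convergence in $t$ gives the formula.

**Step 4: proof of (c), conormal pins.** Suppose $\kappa$ is parallel to $A_0n$. Decompose
$$A_0B_0=\alpha A_0n+\theta,\qquad\alpha=\frac{n^\top A_0B_0}{n^\top A_0n},\qquad\theta\perp n .$$
By (15), $\int_0^\infty\theta\,dy$ is parallel to $A_0n$. It is also orthogonal to $n$, so it is zero. Define
$$\psi=2\varepsilon\zeta(r)\int_y^\infty\alpha,\qquad\Theta=\varepsilon\zeta(r)\rho\int_0^y\theta .$$
Both are $O(\varepsilon E)$, and $\Theta$ vanishes on $\partial G$. Since $\nabla\psi=2\zeta\alpha n+O(\varepsilon E)$,
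$$\tilde\rho A(2\hat e-\nabla\psi)=2\zeta\rho\,\theta+O(\varepsilon E+\varepsilon^2). \tag{19}$$

Let $\Omega_{ij}=\Theta_i\partial_jr-\Theta_j\partial_ir$ and $\sigma_i=\sum_j\partial_j\Omega_{ij}$. The matrix $\Omega$ is antisymmetric and vanishes on $\partial G$. Integration by parts gives $\int\sigma\cdot\nabla g=0$ for smooth $g$, and hence for all $g\in C^1(\bar G)$.

Also $\partial_j\Theta_i=\zeta\rho\,\theta_i\partial_jr+O(\varepsilon E)$ and $\theta\perp\nabla r$. Therefore $\sigma=\zeta\rho\,\theta+O(\varepsilon E)$. So the field (19) equals $2\sigma$ plus a remainder of $L^1$ norm $O(\varepsilon^2)$.

Since $V\cdot\nabla r=O(r)$, both $\mathcal R$ and $\tilde\rho-\rho$ are $O(\varepsilon E)$. By Lemma A1, every term on the right of (4) is now $O(\varepsilon^2)\|\phi\|_\infty$. Hence $\|\hat p_T-\rho_T\|_1=O(\varepsilon^2)$. The same constants apply to every shorter horizon.

**Step 5: proof of (c), other pins.** Suppose $N\not\subseteq\operatorname{span}(An)$ at $x_0$. Then there is $v\perp An(x_0)$ with $P(x_0)v\ne0$. Choose a smooth $\phi$ with $n^\top A\nabla\phi=0$ on $\partial G$ whose tangential gradient at $x_0$ is the tangential part of $v$. Then $\nabla\phi(x_0)-v$ is parallel to $n$ and orthogonal to $An$, so it is zero.

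The function $U^\star-\phi$ solves the backward equation with zero terminal data and a bounded source. Lemma A1 and Duhamel's formula give $\|\nabla U_t^\star-\nabla\phi\|_\infty\le C\sqrt{T-t}$. Thus $P\nabla U^\star\ne0$ near $(T,x_0)$.

The coefficient in (b) is therefore a nonzero linear functional of $\kappa$, and hence of $\delta$. Outside its kernel, (b) gives $\mathrm{TV}\asymp\varepsilon$.

**Step 6: proof of (d).** Note that $\nabla\cdot(\rho\Lambda s^\star)=\mathcal Q(\rho)$. Choose $\Phi\in C_c^\infty((0,T)\times G)$ with $\iint\mathcal Q(\rho)\Phi\ne0$. On its support, (16) gives $A\hat e=\varepsilon^2\Lambda s^\star+o(\varepsilon^2)$.

Let $\hat{\mathcal L}$ be the generator for $\hat p$. Subtracting the weak equations for $\hat p$ and $\rho$ gives
$$\iint(\hat p-\rho)(\partial_t+\hat{\mathcal L})\Phi=-2\iint\rho\,\hat e^\top A\nabla\Phi=2\varepsilon^2\iint\mathcal Q(\rho)\Phi+o(\varepsilon^2).$$
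The left side is at most $C\sup_t\mathrm{TV}(\hat p_t,\rho_t)$ in absolute value. ∎

### A.7 Proof of Corollary 2

Choose a smooth positive density $\rho$ such that

- $n^\top A\nabla\rho=0$ on $\partial G$;
- $\nabla\rho\not\equiv0$ on $\partial G$;
- $\rho\propto\exp(-|x|^2/2)$ on some interior ball.

These conditions are compatible because $d\ge2$. On the ball, $\mathcal Q(\rho)=(d-|x|^2)\rho\not\equiv0$. Take $b=A\nabla\log\rho$ and $\rho_t\equiv\rho$. Then $\beta_A=0$, which gives the CTR column. Parts (a)–(c) of Theorem 2 give the score risks and the TV upper bounds.

For the TV lower bounds, let $\mathcal P_\tau$ be the semigroup of the exact generator $\mathcal L^\star=\rho^{-1}\nabla\cdot(\rho A\nabla)$. By its spectral gap and bounded kernel, it converges exponentially fast in the supremum norm. For smooth $\Phi$ with $n^\top A\nabla\Phi=0$, the function $\mathcal L^\star\Phi$ has mean zero under $\rho$. Hence
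$$\phi=-\sum_{j\ge0}\mathcal P_{jT}\mathcal L^\star\Phi$$
is continuous, and its backward solution satisfies
$$\int_0^TU_t^\star\,dt=-\int_0^\infty\mathcal P_\tau\mathcal L^\star\Phi\,d\tau=\Phi-\int\rho\,\Phi. \tag{20}$$

For the zero-boundary class, $\kappa=-A^{1/2}s^\star$. Take $\Phi=\log\rho$. Theorem 2(b) and (20) give
$$\int\phi(p^\varepsilon_T-\rho)=-2\varepsilon\int_{\partial G}\rho\,(s^\star)^\top A^{1/2}s^\star\,dS+o(\varepsilon),$$
and the surface integral is positive.

For the flux-compatible class, $B_0=0$. So $\hat e$ is independent of time and $\|\hat e\|_1=O(\varepsilon^2)$. Take $\Phi\in C_c^\infty(G)$ with $\int\mathcal Q(\rho)\Phi\ne0$. Step 2 of Appendix A.6, (18), Lemma A1 and (20) give
$$\int\phi(p_T^\varepsilon-\rho)=2\int\rho\,\hat e^\top A\nabla\Phi+o(\varepsilon^2)=-2\varepsilon^2\int\mathcal Q(\rho)\Phi+o(\varepsilon^2).$$
Since $\lambda=\varepsilon^2$, both lower bounds follow. ∎
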